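\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amsthm,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\def\de{{\rm d}}
\def\bE{{\mathbf E}}
\def\bP{{\mathbf P}}
\def\bR{{\mathbb R}}
\def\mS{{\mathcal S}}
\def\mM{{\mathcal M}}
\def\mY{{\mathcal Y}}
\def\back{\par\noindent\hangindent5mm}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\sgn}{sgn}

\title{The empirical distribution function of an ergodic diffusion is inadmissible among unbiased estimators}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A stationary ergodic diffusion on the line, with unknown drift, is observed on $[0,T]$. We construct a random distribution function that is exactly unbiased for the invariant one and has strictly smaller variance than the empirical distribution function, for every drift, every $T>0$ and at every point. It also improves the time average of every nonconstant monotone square integrable function. We determine the least possible variance of an unbiased estimator for each finite $T$. No estimator attains it for all drifts. The empirical distribution function and the unbiased estimators of Kutoyants miss it by a term of order at least $T^{-2}$. Under a moment condition the new estimator attains it up to $o(T^{-2})$.
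\end{abstract}

\section{Introduction}

Let $\{X_t:0\le t\le T\}$ be a trajectory of a stationary ergodic diffusion whose drift is unknown, and let $F$ be the invariant distribution function. The standard estimator of $F(x)$ is the fraction $\hat F_T(x)$ of time spent below $x$. It is unbiased. It is asymptotically efficient at a point (Kutoyants, 1997), in the uniform norm (Negri, 1998) and in integrated mean square (Kutoyants and Negri, 2001). Kutoyants and Yoshida (2007) proved the efficiency of general time averages and derived their Edgeworth expansion.

Negri (2006) showed that a whole class of unbiased estimators, due to Kutoyants (2004), is efficient as well. First order theory therefore cannot choose among unbiased estimators, and she raised the problem of finding one that is efficient to second order. For independent observations with a completely unknown law the choice is classical: the empirical distribution function has uniformly minimum variance among unbiased estimators (Halmos, 1946). One might expect the same for diffusions.

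We prove that the opposite is true. There is an estimator $F_T^*$, obtained by reweighting the observed path and using neither coefficient of the equation, with the following properties.
\begin{itemize}
\item It is a continuous distribution function, and it is exactly unbiased.
\item Its variance is strictly smaller than that of $\hat F_T(x)$ for \emph{all} drifts, \emph{all} $T>0$ and \emph{all} $x$. The same holds for $\int g\,\de F_T^*$ against $T^{-1}\int_0^Tg(X_t)\de t$, for all nonconstant monotone square integrable $g$. No smoothness and no mixing rate are assumed.
\item It is second order efficient among unbiased estimators, under one of the moment conditions used in Negri (2006) for the first order result.
\end{itemize}
The last statement refers to a lower bound that we compute exactly for each $T$.

Some earlier results are related to ours. Grenander (1950) found that the best linear unbiased estimator of the mean of an Ornstein--Uhlenbeck process puts extra weight on $X_0$ and $X_T$. That weight depends on the correlation parameter, and no deterministic reweighting of time gives a uniform improvement (Example~\ref{ex1}). Our lower bound extends Grenander's formula to the nonparametric model; it gives the locally best unbiased estimator in the sense of Barankin (1949). For finite Markov chains, Hayashi and Watanabe (2016) compare sample means with the Cram\'er--Rao bound to first order. Second order minimax theory, where smoothness is exploited by biased estimators, was developed by Golubev and Levit (1996) for independent data and by Dalalyan and Kutoyants (2004) for the invariant density. That is a different problem, and we do not treat it.

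Section 2 describes the model. Section 3 gives the exact bound and compares the known estimators with it. Section 4 presents a simple estimator that dominates $\hat F_T$. Section 5 contains the construction of $F_T^*$ and the main result, Theorem~\ref{main}. Examples are collected in Section 6.

\section{Preliminaries}

The observed process solves
\begin{equation}\label{sde}
\de X_t=S(X_t)\de t+\sigma(X_t)\de W_t ,
\end{equation}
where $\sigma$ is positive and continuous. The drift $S$ ranges over the class $\mS_\sigma$ of locally bounded Borel functions that satisfy two standard conditions.

\smallskip
$\mathcal{ES}$. {\em There is a constant $C$ such that $yS(y)+\sigma^2(y)\le C(1+y^2)$ for all $y$.}

\smallskip
$\mathcal{RP}$. {\em The function $\varphi_S(y)=\exp\{-2\int_0^yS(v)\sigma^{-2}(v)\de v\}$ has infinite integral over each half-line, and $G(S)=\int_\bR(\sigma^2\varphi_S)^{-1}\de y<\infty$.}

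\smallskip
The invariant law $\mu_S$ then has density $f_S=(G(S)\sigma^2\varphi_S)^{-1}$ and distribution function $F_S$. We take $X$ stationary and extend it to all $t\in\bR$. The index $S$ is often omitted. We write $\xi,\xi'$ for independent variables with law $\mu$, and $\langle\cdot,\cdot\rangle$, $\|\cdot\|$ for the scalar product and norm of $L^2(\mu)$.

We use the following classical facts (It\^o and McKean, 1965; Kutoyants, 2004). The process is strong Markov and recurrent, it has positive transition densities, and its occupation measures almost surely have no atoms. It is reversible: $(X_{-t})$ has the law of $(X_t)$. Its semigroup on $L^2(\mu)$ is $P_t=e^{-tA}$, where $A\ge0$ is self-adjoint and its kernel consists of the constants. Finally, if $w$ is bounded and $\alpha>0$, then $u=\int_0^\infty e^{-\alpha t}P_tw\,\de t=(\alpha+A)^{-1}w$ is a bounded $C^1$ function with locally absolutely continuous derivative, and
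\begin{equation}\label{ode}
\tfrac12\sigma^2u''+Su'=\alpha u-w\qquad\text{a.e.}
\end{equation}

For $g\in L^2(\mu_S)$ put
\[
\vartheta_S(g)=\int g\,\de\mu_S,\qquad \bar g=g-\vartheta_S(g),\qquad
\hat\vartheta_T(g)=\frac1T\int_0^Tg(X_t)\de t .
\]
An estimator of $\vartheta_S(g)$ is \emph{unbiased} if it has this mean under every $S\in\mS_\sigma$ for which $g\in L^2(\mu_S)$. With $\chi_x(y)=\mathbf 1\{y<x\}$ we have $\hat F_T(x)=\hat\vartheta_T(\chi_x)$. Define
\begin{gather*}
H^g(y)=2\int_0^y\frac{\Cov(g(\xi),\chi_v(\xi))}{\sigma^2(v)f(v)}\de v,\qquad
\Delta_S(g)=\tfrac12\bE\big(H^g(\xi)-H^g(\xi')\big)^2\le\infty,\\
J_t^g=\int_0^tP_sg\,\de s,\qquad D_t^g(y,z)=J_t^g(y)-J_t^g(z).
\end{gather*}
A superscript $x$ stands for $g=\chi_x$. Thus $H^x$ is the function $H_{x,S}$ of Negri (2006).

Let $\mM_S$ be the set of nonconstant monotone functions in $L^2(\mu_S)$. In proofs we may, and always do, take $g\in\mM_S$ nonincreasing and right continuous, and we put $\gamma=-\de g$. Since $g(y)-g(z)=\int(\chi_x(y)-\chi_x(z))\gamma(\de x)$, we have
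\begin{equation}\label{mix}
H^g=\int H^x\gamma(\de x),\qquad D_t^g=\int D_t^x\,\gamma(\de x),
\end{equation}
the second identity holding for $y,z$ outside a null set.

\begin{lemma}\label{mono}
Let $y<z$.
\begin{itemize}
\item[(a)] $P_s\chi_x(y)\ge P_s\chi_x(z)$. Hence $D^x_t(y,z)$ is nonnegative, and it increases with $t$ and with the interval $[y,z]$.
\item[(b)] If $y<x<z$ and $\tau_x$ is the hitting time of $x$, then
\[P_s\chi_x(y)-P_s\chi_x(z)\ge\bP_y(\tau_x>s)\,\bP_z(\tau_x>s).\]
\item[(c)] As $t\to\infty$, $D_t^x(y,z)\uparrow H^x(z)-H^x(y)$, uniformly for $x,y,z$ in bounded sets.
\end{itemize}
\end{lemma}

\begin{proof}
Use Doeblin's coupling: run two copies from $y$ and $z$ independently until they meet, and together afterwards. They stay ordered, which gives (a). In case (b) they are on opposite sides of $x$ until one of them hits $x$.

For (c), let $u_\alpha=(\alpha+A)^{-1}\bar\chi_x$. By \eqref{ode} and $(\sigma^2f)'=2Sf$,
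\[(\tfrac12\sigma^2fu_\alpha')'=(\alpha u_\alpha-\bar\chi_x)f.\]
So $\sigma^2fu_\alpha'$ has a limit at $-\infty$. The limit is zero, for otherwise $\mathcal{RP}$ would make $u_\alpha$ unbounded. Hence
\[
u_\alpha'(v)=\frac2{\sigma^2(v)f(v)}\int_{-\infty}^v(\alpha u_\alpha-\bar\chi_x)\,\de\mu .
\]
As $\alpha\downarrow0$ we have $\|\alpha u_\alpha\|\to0$, so $u_\alpha(y)-u_\alpha(z)\to H^x(z)-H^x(y)$. By (a) and monotone convergence this limit is also $\lim_tD_t^x(y,z)$. For $y,z\in[-l,l]$ the remainder $\int_t^\infty(P_s\chi_x(y)-P_s\chi_x(z))\de s$ is largest when $(y,z)=(-l,l)$. It is then continuous in $x$, and Dini's theorem gives the uniformity.
\end{proof}

\section{The exact bound}

For $g\in L^2(\mu_S)$ let $u_S=(2/T+A)^{-1}\bar g$ and
\begin{gather}
B_T(S,g)=\big\langle\bar g,(1+TA/2)^{-1}\bar g\big\rangle,\notag\\
U_S=\hat\vartheta_T(g)+\frac1T\Big(u_S(X_0)+u_S(X_T)-\frac2T\int_0^Tu_S(X_t)\de t\Big).\label{US}
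\end{gather}

\begin{theorem}\label{bound}
Let $T>0$, $S\in\mS_\sigma$ and $g\in L^2(\mu_S)$. Every unbiased estimator $U$ of $\vartheta_S(g)$ satisfies
\begin{equation}\label{pyth}
\Var_SU=B_T(S,g)+\bE_S(U-U_S)^2 .
\end{equation}
If $g$ is bounded, $U_S$ is itself unbiased, so $B_T(S,g)$ is the least variance at $S$ of an unbiased estimator.
\end{theorem}

\begin{proof}
For $v$ in the domain of $A$ put $Z(v)=v(X_0)+v(X_T)+\int_0^TAv(X_t)\de t$. Since $\int_0^TP_{|s-t|}Av\,\de s=(2-P_t-P_{T-t})v$, we have
\[\bE\,Z(v)k(X_t)=2\langle v,k\rangle,\qquad k\in L^2(\mu),\ 0\le t\le T.\]
From $Au_S=\bar g-2u_S/T$ we get $U_S=\vartheta_S(g)+Z(u_S)/T$, and therefore
\begin{equation}\label{varUS}
\Var U_S=T^{-2}\big(4\|u_S\|^2+2T\langle u_S,Au_S\rangle\big)=\tfrac2T\langle u_S,\bar g\rangle=B_T(S,g).
\end{equation}

We may suppose $\bE_SU^2<\infty$. Let $v$ be a Lipschitz function whose derivative has compact support. The drift $S+\varepsilon\sigma^2v'$ belongs to $\mS_\sigma$, and its invariant density is $e^{2\varepsilon v}f/c_\varepsilon$, where $c_\varepsilon$ is the normalizing constant. By Girsanov's theorem its likelihood ratio with respect to $S$ is
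\[
c_\varepsilon^{-1}\exp\Big\{2\varepsilon v(X_0)+\varepsilon\int_0^T(\sigma v')(X_t)\de W_t-\frac{\varepsilon^2}2\int_0^T(\sigma v')^2(X_t)\de t\Big\}.
\]
As $v$ and $\sigma v'$ are bounded, this ratio is differentiable in $L^2$ at $\varepsilon=0$, with derivative
\[
\Lambda(v)=2\bar v(X_0)+\int_0^T(\sigma v')(X_t)\de W_t .
\]
Differentiating the unbiasedness relation gives
\begin{equation}\label{score}
\bE\,U\Lambda(v)=2\langle v,\bar g\rangle .
\end{equation}

Now let $v=(2/T+A)^{-1}w$ with $w$ bounded and centred. By It\^o's formula,
\[\int_0^t(\sigma v')(X_s)\de W_s=v(X_t)-v(X_0)+\int_0^tAv(X_s)\de s.\]
The right side is bounded on $[0,T]$, so $\sigma v'\in L^2(\mu)$, and we also see that $\Lambda(v)=Z(v)$. Apply \eqref{score} to $y\mapsto v((-l)\vee y\wedge l)$ and let $l\to\infty$. This gives $\bE\,UZ(v)=2\langle v,\bar g\rangle$. Both sides are continuous in $w\in L^2(\mu)$, so we may take $w=\bar g$. Thus $\Cov(U,U_S)=B_T(S,g)$, which together with \eqref{varUS} proves \eqref{pyth}.

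If $g$ is bounded then so is $u_S$. The bracket in \eqref{US} then has mean zero under every drift, by stationarity.
\end{proof}

The bound holds at each single drift, so there is no superefficiency, and the following definition needs no supremum over a neighbourhood of $S$.

\begin{definition}
Unbiased estimators $U_T$ of $\vartheta_S(g)$ are \emph{second order efficient} at $S$ if $\Var_SU_T=B_T(S,g)+o(T^{-2})$ as $T\to\infty$.
\end{definition}

Let us compare the known estimators with the bound. The asymptotic variance of $\hat F_T(x)$ is
\[
\Sigma_S(x)=4\int_\bR\frac{F(v\wedge x)^2(1-F(v\vee x))^2}{\sigma^2(v)f(v)}\de v .
\]
The estimators studied in Negri (2006) are indexed by a positive function $h\in C^1$. With $K_x(y)=\int_y^x(\sigma^2h)^{-1}\de v$ they are
\[
\tilde F_T(x)=\frac2T\int_0^T(\chi_xK_xh)(X_t)\de X_t+\frac1T\int_0^T(\chi_xK_xh'\sigma^2)(X_t)\de t .
\]
Put $G_x(y)=2\int_0^y\chi_xK_xh\,\de v$.

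\begin{theorem}\label{known}
Let $S\in\mS_\sigma$.
\begin{itemize}
\item[(a)] For $g\in\mM_S$, the quantity $T^2\big(\Var_S\hat\vartheta_T(g)-B_T(S,g)\big)$ is positive and increases to $2\Delta_S(g)$ as $T\to\infty$.
\item[(b)] $\Sigma_S(x)\le1+\Delta_S(\chi_x)$. If $\Sigma_S(x)<\infty$, then $T\big(\Sigma_S(x)-TB_T(S,\chi_x)\big)$ increases to $4\Delta_S(\chi_x)$.
\item[(c)] If $G_x\in L^2(\mu_S)$, then $T^2\big(\Var_S\tilde F_T(x)-\Var_S\hat F_T(x)\big)$ is positive and increases to $2\Var G_x(\xi)$.
\end{itemize}
Moreover, whatever $T$ and $x$, no unbiased estimator of $F_S(x)$ has minimum variance at all $S\in\mS_\sigma$.
\end{theorem}

\begin{proof}
Let $e_g$ be the spectral measure of $A$ at $\bar g$; it is carried by $(0,\infty)$. With $z=\lambda T$,
\[
\Var\hat\vartheta_T(g)=\int\frac{2(z-1+e^{-z})}{z^2}\,e_g(\de\lambda),\qquad B_T=\int\frac2{2+z}\,e_g(\de\lambda).
\]
Therefore
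\[
T^2\big(\Var\hat\vartheta_T(g)-B_T\big)=2\int\frac{\omega(\lambda T)}{\lambda^2}\,e_g(\de\lambda),\qquad
\omega(z)=\frac{z-2}{z+2}+e^{-z}.
\]
The function $\omega$ increases strictly from $0$ to $1$, because $\omega'(z)=(1+z/2)^{-2}-e^{-z}>0$.

Let $u_\alpha=(\alpha+A)^{-1}\bar g$. By Lemma~\ref{mono} and \eqref{mix}, $u_\alpha(y)-u_\alpha(z)\uparrow H^g(z)-H^g(y)$ as $\alpha\downarrow0$, for almost all $y<z$. Since $\|u_\alpha\|^2=\frac12\bE(u_\alpha(\xi)-u_\alpha(\xi'))^2$, we obtain $\int\lambda^{-2}\de e_g=\Delta_S(g)$. This proves (a). For $g=\chi_x$, the same passage to the limit in $\langle u_\alpha,\bar g\rangle$ gives
\[
\int\lambda^{-1}\de e_g=\bE\big[H^x(\xi')-H^x(\xi);\ \xi<x<\xi'\big]=\tfrac12\Sigma_S(x).
\]
Now (b) follows from $2\lambda^{-1}\le1+\lambda^{-2}$ and from
\[T\Big(\frac2\lambda-\frac{2T}{2+\lambda T}\Big)=\frac{4T}{\lambda(2+\lambda T)}\uparrow\frac4{\lambda^2}.\]

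The function $G_x'$ is locally Lipschitz, and $\frac12\sigma^2G_x''=\chi_xK_xh'\sigma^2-\chi_x$. So It\^o's formula yields
\[
\tilde F_T(x)=\hat F_T(x)+\big(G_x(X_T)-G_x(X_0)\big)/T .
\]
Time reversal fixes the first term and changes the sign of the second, so they are uncorrelated. The second has variance $2T^{-2}\langle G_x,(1-P_T)G_x\rangle$, which proves (c).

Finally, let $g=\chi_x$. Choose a compact interval on which $u_S'\ne0$, and let $S_1$ be $S$ plus its indicator. The laws of the observation under $S$ and $S_1$ are equivalent. If one estimator were best at both, \eqref{pyth} would give $U_S=U_{S_1}$ a.s. With $w=u_S-u_{S_1}$, this implies
\[
0=T\,\bE_S\,w(X_0)(U_S-U_{S_1})=\int\frac{z+2}z\,\omega(z)\,e_w(\de\lambda).
\]
So $w$ is constant. By \eqref{ode}, $(S-S_1)u_S'$ is then a.e.\ constant, which contradicts the choice of $S_1$.
\end{proof}

Thus $\hat F_T$ is better than every $\tilde F_T$, and none of these estimators is second order efficient at any drift.

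\section{A uniformly better unbiased estimator}

Formula \eqref{US} shows that the time average gives too little weight to the ends of the path, but the correction in it depends on $S$. Following the classical device of adding an unbiased estimator of zero (Lehmann and Scheff\'e, 1950), we look for a correction that depends only on the data.

Let $\psi$ be a functional of continuous paths of arbitrary finite duration. Write $\psi[s,t]$ for its value on the piece $(X_{s+v})_{0\le v\le t-s}$. We call $\psi$ \emph{oriented} if it changes sign when the piece is run backwards, and $\psi[s,t](X_t-X_s)\ge0$. For $0<R\le T/2$ set
\[
C_R(\psi)=\frac1{TR}\int_0^R\big(\psi[0,r]-\psi[T-r,T]\big)\de r .
\]
Subject to integrability, stationarity gives $\bE_SC_R(\psi)=0$ for every $S$.

Let $I^x[s,t]=\int_s^t\chi_x(X_v)\de v$. For a family $(c^x)_{x\in\bR}$ of nonnegative functionals, define the lower Lipschitz envelope
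\[
(Mc)^x[s,t]=\inf_{y\in\bR}\big(c^y[s,t]+|I^x[s,t]-I^y[s,t]|\big).
\]
Such infima of Borel families are universally measurable, which is all we need. Clearly $0\le(Mc)^x\le c^x$ and $|(Mc)^x-(Mc)^y|\le|I^x-I^y|$.

Suppose that $c^x$ is bounded and vanishes when $|x|$ exceeds the maximum modulus of the path, and let $\psi^x[s,t]=\sgn(X_t-X_s)(Mc)^x[s,t]$. The windows $[0,r]$ and $[T-r,T]$ do not overlap, so
\[
|C_R(\psi^x)-C_R(\psi^y)|\le|\hat F_T(x)-\hat F_T(y)| .
\]
Hence, for $0\le\kappa\le1$,
\begin{equation}\label{class}
\bar F_T(x)=\hat F_T(x)+\kappa\,C_R(\psi^x)
\end{equation}
is a continuous distribution function, whose density with respect to $\hat F_T$ lies in $[1-\kappa,1+\kappa]$. It is unbiased at every $x$, so $\int g\,\de\bar F_T$ is unbiased for every integrable $g$. For $g\in\mM_S$, integration by parts gives
\begin{equation}\label{parts}
\int g\,\de\bar F_T=\hat\vartheta_T(g)+C_R(\kappa\psi^g),\qquad\text{where }\psi^g=\int\psi^x\gamma(\de x).
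\end{equation}

Our first choice of functional is the following. If $x$ lies strictly between $X_s$ and $X_t$, let $a^x[s,t]$ be the distance from the set $\{v\in[s,t]:X_v=x\}$ to the set $\{s,t\}$. Otherwise let $a^x[s,t]=0$. Put $b=Ma$ and $\beta^x[s,t]=\sgn(X_t-X_s)\,b^x[s,t]$. Taking $R=T/2$ and $\kappa=1/6$ in \eqref{class} gives
\[
F_T^\circ(x)=\hat F_T(x)+\frac1{3T^2}\int_0^{T/2}\big(\beta^x[0,r]-\beta^x[T-r,T]\big)\de r .
\]
For given $S$, $T$ and $g\in\mM_S$, we measure the gain of an estimator $U$ over the time average by
\[
\Gamma(U)=T^2\big(\Var_S\hat\vartheta_T(g)-\Var_SU\big),
\]
and we put $V=\int_0^{T/2}\bE_S\,\beta^g[0,r]^2\,\de r$.

\begin{theorem}\label{simple}
For every $S\in\mS_\sigma$, $T>0$ and $g\in\mM_S$ we have $0<V<\infty$ and
\[
\Gamma\Big(\int g\,\de F_T^\circ\Big)\ge\frac V{6T}.
\]
\end{theorem}

The proof rests on two lemmas. We regard $D_t^g$ as the functional $D_t^g[0,r]=D_t^g(X_0,X_r)$, which is oriented by Lemma~\ref{mono}(a). Write
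\begin{gather*}
(\psi,\psi')_R=\frac1R\int_0^R\bE\,\psi[0,r]\psi'[0,r]\,\de r,\qquad \|\psi\|_R^2=(\psi,\psi)_R,\\
\bar\psi=\frac1R\int_0^R\psi[0,r]\de r .
\end{gather*}

\begin{lemma}\label{gain}
Let $g\in\mM_S$ and $R,t\le T/2$. If $\psi$ is oriented and $\|\psi\|_R<\infty$, then
\[
\Gamma\big(\hat\vartheta_T(g)+C_R(\psi)\big)\ge2(\psi,D_t^g)_R-2\,\bE\bar\psi^2-\frac{2R}T\|\psi\|_R^2 .
\]
\end{lemma}

\begin{proof}
Shift the window $[T-r,T]$ to $[0,r]$, and then use the Markov property forwards from time $r$ and backwards from time $0$:
\begin{align*}
\bE\Big[\big(\psi[0,r]-\psi[T-r,T]\big)&\int_0^Tg(X_s)\de s\Big]\\
&=\bE\Big[\psi[0,r]\Big(\int_r^Tg(X_s)\de s-\int_{r-T}^0g(X_s)\de s\Big)\Big]\\
&=-\bE\,\psi[0,r]D^g_{T-r}(X_0,X_r).
\end{align*}
Since $T-r\ge t$, Lemma~\ref{mono}(a) gives
\[T^2\Cov(\hat\vartheta_T(g),C_R(\psi))\le-(\psi,D_t^g)_R.\]

Next, $TC_R(\psi)=\bar\psi+\bar\psi^*$, where $\bar\psi^*$ is $\bar\psi$ computed from the path $(X_{T-s})$. Given $X_{T/2}$, these two variables are independent and have the same law. With $k(y)=\bE(\bar\psi\mid X_{T/2}=y)$ we get
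\[
T^2\Var C_R(\psi)=2\,\bE\bar\psi^2+2\|k\|^2 .
\]
It remains to show that $\|k\|^2\le(R/T)\|\psi\|_R^2$. Put $k_r=P_{T/2-r}k$. Because $\psi$ changes sign under time reversal,
\[
\|k\|^2=\bE\,\bar\psi\,k(X_{T/2})=\frac1{2R}\int_0^R\bE\,\psi[0,r]\big(k_r(X_r)-k_r(X_0)\big)\de r .
\]
The inequality $q^\theta-q\le1-\theta$ for $q,\theta\in[0,1]$ and the spectral theorem give
\[
\bE\big(k_r(X_r)-k_r(X_0)\big)^2=2\langle k,(P_{T-2r}-P_{T-r})k\rangle\le\frac{2r}{T-r}\|k\|^2\le\frac{4R}T\|k\|^2 .
\]
By the Cauchy--Schwarz inequality, $\|k\|^2\le\sqrt{R/T}\,\|\psi\|_R\|k\|$.
\end{proof}

A uniform improvement therefore requires a statistic $\psi$ whose square is controlled by its product with the unknown function $D^g_t$, with a constant that does not depend on the drift. The next lemma provides this. The idea is that, by stationarity, a sojourn on one side of $x$ seen at the edge of a window tends to continue for a comparable time outside it.

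\begin{lemma}\label{key}
For all $S\in\mS_\sigma$, $g\in\mM_S$ and $R>0$, \ $\|\beta^g\|_R^2\le2(\beta^g,D_R^g)_R$.
\end{lemma}

\begin{proof}
We first show that
\begin{equation}\label{shrink}
b^x[s+h,t-h]\ge b^x[s,t]-h\qquad\text{if }b^x[s,t]>h>0 .
\end{equation}
We must check that, for each $y$, trimming the window lowers $a^y+|I^x-I^y|$ by at most $h$. By symmetry we may assume $X_s<x<X_t$ and $y\le x$. As $a^x\ge b^x>h$, the path is above $x$ on $[t-h,t]$. If $a^y>h$, the path is below $y$ on $[s,s+h]$; then $a^y$ drops by $h$ and $I^x-I^y$ does not change. If $a^y\le h$, the path is below $y$ on $[s,s+a^y)$; then $I^x-I^y$ drops by at most $h-a^y$, and $a^y$ drops by at most $a^y$. This proves \eqref{shrink}.

Let $O^x_{r,h}$ be the event that $X$ stays strictly on one side of $x$ during $[-h,0]$ and strictly on the other side during $[r,r+h]$. Given the path on $[0,r]$, the processes $(X_{-v})_{v\ge0}$ and $(X_{r+v})_{v\ge0}$ are independent copies of the diffusion, started at $X_0$ and $X_r$. So Lemma~\ref{mono}(b) gives
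\[
|D_R^x(X_0,X_r)|\ge\int_0^R\bP\big(O^x_{r,h}\mid X_v,\ 0\le v\le r\big)\de h .
\]
The event $O^x_{r,h}$ occurs whenever $b^x[-h,r+h]>h$. Using \eqref{shrink} at a second level $y$, we obtain
\begin{align*}
R\,(\beta^y,D_R^x)_R&\ge\int_0^R\!\!\int_0^R\bE\big[b^y[0,r];\,O^x_{r,h}\big]\de h\,\de r\\
&\ge\int_0^R\!\!\int_0^R\bE\big[(b^y[-h,r+h]-h)^+;\ b^x[-h,r+h]>h\big]\de h\,\de r\\
&\ge\int_0^R\bE\int_0^{b^x[0,r']}\big(b^y[0,r']-h\big)^+\de h\,\de r' .
\end{align*}
In the last step we used stationarity, the substitution $r'=r+2h$, and the bound $b^x[0,r']\le r'/2$. Now add the same inequality with $x$ and $y$ exchanged. Since
\[\int_0^p(q-h)^+\de h+\int_0^q(p-h)^+\de h=pq\qquad(p,q\ge0),\]
the result is
\[
(\beta^y,D_R^x)_R+(\beta^x,D_R^y)_R\ge(\beta^x,\beta^y)_R .
\]
All integrands are nonnegative, and integration against $\gamma(\de x)\gamma(\de y)$ ends the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{simple}]
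We have $|\beta^g[0,r]|\le r|g(X_0)-g(X_r)|$, so $V<\infty$. Next, for a compact interval $K$,
\begin{equation}\label{pos}
\inf_{x\in K}b^x[s,t]>0\qquad\text{if $K$ lies strictly between $X_s$ and $X_t$.}
\end{equation}
Indeed, by continuity of the path, $a^y$ is bounded away from zero on a slightly larger interval $K'$, and the path spends positive time in both components of $K'\setminus K$. The transition densities are positive and $\gamma\ne0$, so $V>0$.

Apply Lemma~\ref{gain} with $\psi=\beta^g/6$ and $R=t=T/2$. By Lemma~\ref{key} and Jensen's inequality $\bE\bar\psi^2\le\|\psi\|_R^2$, the gain is at least
\[
\Big(\frac16-\frac2{36}-\frac1{36}\Big)\|\beta^g\|_R^2=\frac V{6T}.\qedhere
\]
\end{proof}

\section{A second order efficient estimator}

To obtain the full gain $2\Delta_S(g)$, the functional in Lemma~\ref{gain} should be close to $H^g(X_r)-H^g(X_0)$. We estimate the modulus of this quantity by a lower confidence bound. The loss incurred when the confidence bound fails will be covered, for every drift, by a small multiple of the gain in Theorem~\ref{simple}.

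Put $n=2+\lfloor T^{1/6}\rfloor$ and
\begin{gather*}
R=\frac Tn,\qquad m=\frac T{n^5},\qquad N=n^3,\qquad\varepsilon=m\sqrt{\frac{20\log n}N},\\
\mY=\{j/n:\ j\in\mathbb Z,\ |j|\le n^2\}.
\end{gather*}
These values are not optimized. Note that $T\le n^6$ and $m\le\min(n,T/2)$. As $T\to\infty$, we have $m\to\infty$ and $\varepsilon\to0$.

For $y\in\mY$ let $\tau_0(y)=0$ and $\tau_i(y)=\inf\{t\ge\tau_{i-1}(y)+m:X_t=y\}$. We estimate $J_m^x(y)$ by
\[
\hat J^x(y)=\frac1N\sum_{i=1}^NI^x[\tau_i(y),\tau_i(y)+m].
\]
Call $y\in\mY$ \emph{available} for the window $[0,r]$ if $\tau_N(y)+m\le r$ and $y$ lies between $X_0$ and $X_r$. Define
\begin{gather*}
E^x=\Big\{\iint_{0\le s<t\le m}\ \inf_{|y|\le|x|}b^y[s,t]^2\,\de s\,\de t\ge1\Big\},\\
c^x[0,r]=\mathbf 1_{E^x}\max\big\{(\hat J^x(y)-\hat J^x(z)-2\varepsilon)^+:\ y<z\text{ both available}\big\},
\end{gather*}
with $\max\emptyset=0$. Then $c^x[0,r]$ depends only on the path on $[0,r]$. It is at most $m$, and it vanishes when $|x|$ exceeds the maximum modulus of that path. Let $\check c^x$ be the same functional evaluated on the reversed piece of path, and put
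\[
\eta^x[s,t]=\sgn(X_t-X_s)\,\big(M(c\wedge\check c)\big)^x[s,t].
\]
This functional is oriented. With $\kappa=n/(n+1)$, the estimator is
\begin{equation}\label{star}
F_T^*=\frac1nF_T^\circ+\Big(1-\frac1n\Big)F_T^\dagger,\qquad F_T^\dagger(x)=\hat F_T(x)+\kappa\,C_R(\eta^x).
\end{equation}
Write $\vartheta_T^*(g)=\int g\,\de F_T^*$, so that $\vartheta_T^*(\chi_x)=F_T^*(x)$.

\begin{theorem}\label{main}
The estimator $F_T^*$ is a continuous distribution function and is unbiased. For every $\sigma$, every $S\in\mS_\sigma$ and every $g\in\mM_S$ the following hold.
\begin{itemize}
\item[(a)] $\Var_S\vartheta_T^*(g)<\Var_S\hat\vartheta_T(g)$ for all $T>0$.
\item[(b)] $T^2\big(\Var_S\hat\vartheta_T(g)-\Var_S\vartheta_T^*(g)\big)\to2\Delta_S(g)\in(0,\infty]$ as $T\to\infty$.
\item[(c)] If $\Delta_S(g)<\infty$, then $\vartheta_T^*(g)$ is second order efficient at $S$.
\end{itemize}
\end{theorem}

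\begin{proof}
Both $F_T^\circ$ and $F_T^\dagger$ have the form \eqref{class}, which gives the first assertion. Write $\eta=\eta^g$.

\smallskip\noindent\emph{Step 1: the confidence bound.}
By recurrence, all the $\hat J^x(y)$ are defined on the infinite trajectory. Let
\[
\Omega=\Big\{\sup_x|\hat J^x(y)-J_m^x(y)|\le\varepsilon\ \text{ for all }y\in\mY\Big\}.
\]
Fix $y$. By the strong Markov property, the pieces of path on $[\tau_i,\tau_i+m]$, $i\ge1$, are independent copies of the diffusion started at $y$. They are also independent of $\mathcal F_m$, the $\sigma$-field generated by the path up to time $m$.

Sample each piece at an independent uniform time. This produces $N$ independent variables with distribution function $x\mapsto J_m^x(y)/m$. The conditional mean of their empirical distribution function, given $X$, is $\hat J^x(y)/m$. Their Kolmogorov statistic $d_N$ satisfies $\bP(d_N>t)\le2e^{-2Nt^2}$ for all $t>0$ (Massart, 1990), whence $\bE e^{Nd_N^2}\le3$. By the inequalities of Jensen and Markov, the requirement in $\Omega$ fails at $y$ with probability at most $3e^{-N\varepsilon^2/m^2}=3n^{-20}$. Since $\mY$ has at most $3n^2$ points and $n\ge2$,
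\begin{equation}\label{fail}
\bP(\Omega^c\mid\mathcal F_m)\le9n^{-18}\le\frac1{24\,n^{10}} .
\end{equation}
On $\Omega$, Lemma~\ref{mono}(a) gives
\begin{equation}\label{honest}
|\eta^x[0,r]|\le c^x[0,r]\le|D_m^x(X_0,X_r)|\qquad\text{for all $x$ and $r$.}
\end{equation}

\smallskip\noindent\emph{Step 2: proof of (a).}
Let $\Xi=\int\mathbf 1_{E^x}\gamma(\de x)$. This variable is $\mathcal F_m$-measurable, and $|\eta[0,r]|\le m\Xi$. The definition of $E^x$, applied to whichever of $x,y$ has the larger modulus, shows that
\[
\mathbf 1_{E^x}\mathbf 1_{E^y}\le\iint_{0\le s<t\le m}b^x[s,t]\,b^y[s,t]\,\de s\,\de t .
\]
Integrating against $\gamma\otimes\gamma$ and using stationarity, we get $\bE\Xi^2\le mV$. In particular $\|\eta\|_R<\infty$.

We always have $\eta D_m^g\ge0$, and on $\Omega$ we have $\eta^2\le\eta D_m^g$ by \eqref{honest}. So \eqref{fail} gives
\[
\|\eta\|_R^2-(\eta,D_m^g)_R\le m^2\,\bE[\Xi^2;\Omega^c]\le\frac{m^3V}{24\,n^{10}}\le\frac V{24\,nT}.
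\]
Apply Lemma~\ref{gain} with $\psi=\kappa\eta$ and $t=m$. Since $R/T=1/n$ and $\kappa-\kappa^2/n=\kappa^2$,
\[
\Gamma\Big(\int g\,\de F_T^\dagger\Big)\ge2\kappa^2Q_T-\frac V{12\,nT},
\]
where
\[
Q_T=\|\eta\|_R^2-\bE\bar\eta^2=\frac12\int_0^1\!\!\int_0^1\bE\big(\eta[0,pR]-\eta[0,qR]\big)^2\de p\,\de q\ge0 .
\]
The functional $\Gamma$ is concave. By \eqref{star} and Theorem~\ref{simple},
\begin{equation}\label{total}
\Gamma(\vartheta_T^*(g))\ge\frac V{12\,nT}+2\Big(1-\frac1n\Big)\kappa^2Q_T>0 .
\end{equation}

\smallskip\noindent\emph{Step 3: consistency.}
Fix $p\in(0,1)$, put $r=pR$ and let $T\to\infty$. We show that
\begin{equation}\label{cons}
\eta[0,r]-\big(H^g(X_r)-H^g(X_0)\big)\to0\qquad\text{in probability.}
\end{equation}
By stationarity it is enough to work on the event $\{|X_0|\le l,\ |X_r|\le l\}$, for an arbitrary fixed $l$. Fix also $k>0$.

First, $\bP(\Omega)\to1$ by \eqref{fail}. Second, $\bP(E^{k+1})\to1$. Indeed, the bounded stationary process
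\[s\mapsto\int_s^{s+1}\inf_{|y|\le k+1}b^y[s,t]^2\,\de t\]
has positive mean by \eqref{pos}, so its integral over $[0,m-1]$ tends to infinity by the ergodic theorem. Note that $E^{k+1}\subset E^x$ for $|x|\le k+1$.

Third, with probability tending to one, $\tau_N(y)+m\le r$ for all $y\in\mY\cap[-l,l]$. To see this, call a block $[jm,(j+1)m]$, $1\le j\le4N$, good if the path covers $[-l,l]$ during it. All blocks are good with the same probability, which tends to one by recurrence. By Markov's inequality, with probability tending to one there are good blocks with indices $j_1<\dots<j_{2N}$. Then $\tau_i(y)\le(j_{2i-1}+1)m$ by induction on $i$. So $\tau_N(y)+m\le(4N+1)m$, which is less than $r=pn^4m$ for large $T$.

Put $\zeta^x=|H^x(X_r)-H^x(X_0)|$. On the three events above, take for $y$ and $z$ the extreme points of $\mY$ between $X_0$ and $X_r$; if there are fewer than two such points, then $|X_r-X_0|\le2/n$. By Lemma~\ref{mono}(c), \eqref{honest} and the joint continuity of $H^x(y)$, we conclude that
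\[
\sup_{|x|\le k+1}\big|c^x[0,r]-\zeta^x\big|\to0\qquad\text{in probability.}
\]
By reversibility the same holds for $\check c$, and hence for $c\wedge\check c$.

The functions $x\mapsto\zeta^x$ are uniformly bounded and equicontinuous on $[-k-1,k+1]$. For each $\delta\in(0,1)$, the ergodic theorem gives
\[\inf\big\{|I^x[0,r]-I^y[0,r]|:\ |x|\le k,\ |y-x|\ge\delta\big\}\to\infty\qquad\text{a.s.}\]
So in the limit only the points $y$ with $|y-x|<\delta$ matter in the infimum defining $M$. As $\delta$ is arbitrary,
\[
\sup_{|x|\le k}\big|\eta^x[0,r]-\big(H^x(X_r)-H^x(X_0)\big)\big|\to0\qquad\text{in probability.}
\]
Now integrate against $\gamma$. On $\Omega$, by \eqref{honest}, the levels $|x|>k$ contribute at most
\[\int_{|x|>k}\big(H^x(l)-H^x(-l)\big)\gamma(\de x)\]
to the modulus of the difference in \eqref{cons}. This tends to zero as $k\to\infty$, because $H^g(l)-H^g(-l)<\infty$. Thus \eqref{cons} holds.

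\smallskip\noindent\emph{Step 4: proof of (b) and (c).}
Since $P_t$ converges strongly to the projection on the constants, $(X_{pR},X_{qR})$ converges in law to $(\xi,\xi')$ when $p\ne q$. By \eqref{cons}, $\eta[0,pR]-\eta[0,qR]$ converges in law to $H^g(\xi)-H^g(\xi')$. Two applications of Fatou's lemma give $\liminf Q_T\ge\Delta_S(g)$. By \eqref{total}, $\liminf\Gamma(\vartheta_T^*(g))\ge2\Delta_S(g)$. On the other hand, Theorems~\ref{bound} and~\ref{known}(a) give
\begin{equation}\label{sandwich}
0<\Gamma(\vartheta_T^*(g))\le T^2\big(\Var_S\hat\vartheta_T(g)-B_T(S,g)\big)\le2\Delta_S(g).
\end{equation}
Both (b) and (c) follow.
\end{proof}

By \eqref{pyth}, second order efficiency means that $T(\vartheta_T^*(g)-U_S)\to0$ in $L^2$, and this property is linear in $g$. So (c) extends to differences of monotone functions with finite $\Delta_S$.

We now return to the global risk used in Negri (2006),
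\[
\rho_T(\bar F_T,F_S)=T\,\bE_S\int_\bR|\bar F_T(x)-F_S(x)|^2\nu(\de x),
\]
with $\nu$ a finite measure. Its first order bound is $\rho_*(S)=\int\Sigma_S\,\de\nu$. Put $\Delta_*(S)=\int\Delta_S(\chi_x)\nu(\de x)$. This is finite under condition ${\mathcal Q}_2$ of that paper.

\begin{corollary}
Let $S\in\mS_\sigma$ and $\Delta_*(S)<\infty$. As $T\to\infty$,
\begin{align*}
\min_{\bar F_T\ \mathrm{unbiased}}\rho_T(\bar F_T,F_S)&=\rho_*(S)-4\Delta_*(S)\,T^{-1}+o(T^{-1}),\\
\rho_T(F_T^*,F_S)&=\rho_*(S)-4\Delta_*(S)\,T^{-1}+o(T^{-1}),\\
\rho_T(\hat F_T,F_S)&=\rho_*(S)-2\Delta_*(S)\,T^{-1}+o(T^{-1}).
\end{align*}
\end{corollary}

\begin{proof}
By Theorem~\ref{bound} the minimum equals $T\int B_T(S,\chi_x)\nu(\de x)$. The first and third lines follow from Theorem~\ref{known}(a), (b) by monotone convergence. The second then follows from Theorem~\ref{main}(b) by dominated convergence, using \eqref{sandwich}.
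\end{proof}

\section{Examples}

Throughout this section $\sigma=1$.

\begin{example}\label{ex1}
Let $S(y)=-\theta y$ with $\theta>0$, and let $g(y)=y$. Then $Ag=\theta g$, so
\[
B_T(S,g)=\frac1{\theta(2+\theta T)},\qquad U_S=\frac{X_0+X_T+\theta\int_0^TX_t\,\de t}{2+\theta T}.
\]
This is the estimator of Grenander (1950).

The same family shows that the weights in Theorems~\ref{simple} and~\ref{main} must depend on the data. Let $w$ be a fixed signed measure of total mass one on $[0,T]$, with Fourier transform $\hat w$. As $\theta\to\infty$,
\[
\theta^2\Var\int X_t\,w(\de t)=\frac1{2\pi}\int\frac{\theta^2|\hat w(s)|^2}{\theta^2+s^2}\de s\ \uparrow\ \frac1{2\pi}\int|\hat w(s)|^2\de s .
\]
By Plancherel's theorem and the Cauchy--Schwarz inequality, the limit is at least $1/T$, with equality only for the uniform measure. So any other $w$ is worse than the time average when $\theta$ is large.
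\end{example}

\begin{example}
For the same drift let $g=\chi_0$. The covariance function of $g(X_t)$ is $\varrho(t)=(2\pi)^{-1}\arcsin e^{-\theta t}$. Hence
\[
\Sigma_S(0)=2\int_0^\infty\varrho(t)\de t=\frac{\log2}{2\theta},\qquad
\Delta_S(\chi_0)=\int_0^\infty t\varrho(t)\de t=\frac{\log^22+\pi^2/12}{8\theta^2}.
\]
To match the variance of $F_T^*(0)$, the empirical distribution function needs an additional observation time that tends to $2\Delta_S(\chi_0)/\Sigma_S(0)\approx0.94/\theta$. This is its deficiency in the sense of Hodges and Lehmann (1970). It is about one relaxation time of the process.
\end{example}

\begin{example}
Let $S(y)=-py/(1+y^2)$ with $p>1/2$. Then $f_S(y)$ is proportional to $(1+y^2)^{-p}$, and the derivative of $H^x$ is of order $|y|$ at infinity. So $\Sigma_S(x)<\infty$ exactly when $p>3/2$, while $\Delta_S(\chi_x)<\infty$ exactly when $p>5/2$. For $3/2<p\le5/2$ the variances of $\hat F_T(x)$ and $F_T^*(x)$ are both equivalent to $\Sigma_S(x)/T$. Nevertheless, by Theorem~\ref{main}(b), their difference multiplied by $T^2$ tends to infinity.
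\end{example}

\section*{References}

\back Barankin, E.W. (1949), Locally best unbiased estimates, {\em Ann. Math. Statist.}, {\bf 20}, 477--501.

\back Dalalyan, A.S., Kutoyants, Y.A. (2004), On second order minimax estimation of invariant density for ergodic diffusion, {\em Statist. Decisions}, {\bf 22}, 17--41.

\back Golubev, G.K., Levit, B.Y. (1996), On the second order minimax estimation of distribution functions, {\em Math. Methods Statist.}, {\bf 5}, 1--31.

\back Grenander, U. (1950), Stochastic processes and statistical inference, {\em Ark. Mat.}, {\bf 1}, 195--277.

\back Halmos, P.R. (1946), The theory of unbiased estimation, {\em Ann. Math. Statist.}, {\bf 17}, 34--43.

\back Hayashi, M., Watanabe, S. (2016), Information geometry approach to parameter estimation in Markov chains, {\em Ann. Statist.}, {\bf 44}, 1495--1535.

\back Hodges, J.L., Lehmann, E.L. (1970), Deficiency, {\em Ann. Math. Statist.}, {\bf 41}, 783--801.

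\back It\^o, K., McKean, H.P. (1965), {\em Diffusion Processes and their Sample Paths}, (Springer, Berlin).

\back Kutoyants, Y.A. (1997), Efficiency of the empirical distribution for ergodic diffusion, {\em Bernoulli}, {\bf 3}, 445--456.

\back Kutoyants, Y.A. (2004), {\em Statistical Inference for Ergodic Diffusion Processes}, (Springer, London).

\back Kutoyants, Y.A., Negri, I. (2001), On $L_2$ efficiency of an empiric distribution for ergodic diffusion processes, {\em Teor. Veroyatnost. i Primenen.}, {\bf 46}, 164--169.

\back Kutoyants, Y.A., Yoshida, N. (2007), Moment estimation for ergodic diffusion processes, {\em Bernoulli}, {\bf 13}, 933--951.

\back Lehmann, E.L., Scheff\'e, H. (1950), Completeness, similar regions, and unbiased estimation. I, {\em Sankhy\=a}, {\bf 10}, 305--340.

\back Massart, P. (1990), The tight constant in the Dvoretzky--Kiefer--Wolfowitz inequality, {\em Ann. Probab.}, {\bf 18}, 1269--1283.

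\back Negri, I. (1998), Stationary distribution function estimation for ergodic diffusion process, {\em Stat. Inference Stoch. Process.}, {\bf 1}, 61--84.

\back Negri, I. (2006), Efficiency of a class of unbiased estimators for the invariant distribution function of a diffusion process, arXiv:math/0609590.

\end{document}
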